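# A Short Complexity Analysis of Interior Point Algorithms for Non-Lipschitz and Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short, self-contained proofs of the two complexity theorems of Bian, Chen and Ye, with their algorithms, parameters and assumptions unchanged. Both theorems assume a bounded level set. The main one concerns an $\ell_p$ regularized problem, $0<p<1$, on the nonnegative orthant, whose smooth part has a Lipschitz Hessian. It states that an interior point method which globally solves one ball constrained quadratic program per iteration finds an $\epsilon$ scaled second order stationary point in $O(\epsilon^{-3/2})$ iterations. Our proof adds the model decreases of two consecutive steps. The first controls the gradient at the middle iterate, and the second controls the Hessian there. No Lagrange multiplier and no perturbation estimate for the scaled Hessian is needed. For box constrained problems whose smooth part has a Lipschitz gradient, the $O(\epsilon^{-2})$ bound of the first order method follows by inspecting a single coordinate.

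**Keywords** non-Lipschitz optimization · complexity analysis · interior point method · trust region subproblem · scaled stationary point

**Mathematics Subject Classification (2000)** 90C30 · 90C26 · 65K05 · 49M37

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)=H(x)+\lambda\sum_{i=1}^n\varphi(x_i^p)\qquad \text{s.t.}\quad x\in\Omega=\{x:0\le x\le b\},\tag{1}$$

where $\lambda>0$, $0<p<1$, $b_i\in(0,+\infty]$ and $H$ is continuously differentiable. The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous and concave, vanishes at $0$, and is continuously differentiable on $(0,\infty)$. The minimum value $f^*$ is assumed to be attained. An important special case is

$$\min_{x\ge0}\ f(x)=H(x)+\lambda\sum_{i=1}^n x_i^p.\tag{2}$$

Bian, Chen and Ye [1] proposed a first order interior point algorithm for (1) and a second order one for (2). They assume a bounded level set and Lipschitz continuity of $\nabla H$ and $\nabla^2H$, respectively. Their theorems state that the algorithms reach an $\epsilon$ scaled stationary point of the corresponding order, or an $\epsilon$ global minimizer, in $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$ iterations. We reprove both theorems, with emphasis on the second. We first recall the related work.

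**Smooth, nonconvex.** Nesterov and Polyak [10] obtained the order $\epsilon^{-3/2}$ by cubic regularization. The shortest trust region analysis of this order known to us is that of Curtis, Lubberts and Robinson [5, Section 2.5], which follows lecture notes of Ye and uses a fixed radius proportional to $\sqrt\epsilon$. It starts from the primal-dual characterization of a global solution of the ball subproblem [9]. A large multiplier gives descent. A small multiplier gives a small gradient at the next iterate and a curvature bound at the current one, and a perturbation estimate carries this bound to the next iterate.

**Non-Lipschitz, nonconvex.** The proof in [1] has the same structure. Its perturbation step is harder, because the scaling matrix changes with the iterate and $\nabla^2f$ is unbounded near the boundary. Haeser, Liu and Ye [7] extended the complexity orders of [1] to a wider class of linearly constrained problems. Barrier methods with related guarantees were developed in [6,8,11]. These papers analyze their own algorithms and parameter choices.

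Our proof of the second order theorem works directly with the decrease $\Delta_k$ of the quadratic model at step $k$. Comparing the model at opposite points of the ball shows that $\Delta_k$ bounds both the model gradient after the step and the negative curvature before it. Hence $\Delta_k$ controls the scaled gradient at $x^{k+1}$, while $\Delta_{k+1}$ controls the scaled Hessian at $x^{k+1}$, already in the correct scaling. If $\Delta_k+\Delta_{k+1}$ is small, then $x^{k+1}$ is approximately stationary. Otherwise the two steps together reduce $f$. Table 1 shows what this removes.

| | [1], problem (2) | [5], smooth unconstrained | **this paper**, problem (2) |
|---|---|---|---|
| Multiplier characterization of the subproblem | used | used | not used |
| Taylor estimates | value, gradient, Hessian | value, gradient, Hessian | value, gradient |
| Curvature carried to the next iterate | yes, with rescaling | yes | no |

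Table 1: Ingredients of three proofs of an $O(\epsilon^{-3/2})$ bound

Several ingredients are known. Bounding negative curvature by the model decrease is the classical eigenpoint estimate [4], and the model decrease serves as an optimality measure in [3]. Testing the gradient after a step and the curvature before it also occurs in [2,12]. The inequalities of Lemma 2 below follow from [9], although we prove them directly. The cubic overestimate (8) and the scalar bound behind (10) appear in [1]. Our contribution is the two-step argument, which combines these facts into a short proof for the original algorithm.

Section 2 treats the first order method. Section 3, which can be read independently of it, proves the main theorem. Section 4 contains final remarks.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X=\mathrm{diag}(x)$, $X_k=\mathrm{diag}(x^k)$ and $e_n=(1,\dots,1)^T$. The relation $A\succeq B$ means that $A-B$ is positive semi-definite. Numbered items of [1] refer to its revised manuscript of October 2013. Throughout, $\epsilon\in(0,1]$, the starting point $x^0\in\Omega$ is positive, and the following assumption of [1] is in force.

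**Assumption 1.1:** There is $R\ge1$ such that $\|x\|_\infty\le R$ for every $x\in\Omega$ with $f(x)\le f(x^0)$.

## 2 First Order Method

In this section we consider (1) under one further assumption.

**Assumption 2.1:** $\nabla H$ is Lipschitz on $\Omega$ with a constant $\beta\ge1$, chosen so that $\beta\ge1/b_i$ whenever $b_i<\infty$.

### 2.1 First Order Necessary Condition

All iterates will be positive, so we need the stationarity notions of [1] only at positive points.

**Definition 1** A point $x$ with $0<x\le b$ is an $\epsilon$ scaled first order stationary point of (1) if, for every $i$,

(i) $|x_i[\nabla f(x)]_i|\le\epsilon$ when $x_i<(1-\frac\epsilon2)b_i$;

(ii) $[\nabla f(x)]_i\le\epsilon$ when $x_i\ge(1-\frac\epsilon2)b_i$.

### 2.2 First Order Interior Point Algorithm

Let $P_{\mathcal D_k}$ be the projection onto the box $\mathcal D_k=[-\frac12e_n,\,X_k^{-1}(b-x^k)]$.

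> **First Order Interior Point Algorithm** [1]
>
> For $k\ge0$, set $d_k=P_{\mathcal D_k}[-\frac1\beta X_k^{-1}\nabla f(x^k)]$ and $x^{k+1}=x^k+X_kd_k$.

Since $\frac12x^k\le x^{k+1}\le b$, all iterates are positive and feasible.

**Theorem 1** *Under Assumptions 1.1 and 2.1, the First Order Interior Point Algorithm generates an $\epsilon$ scaled first order stationary point $x^k$ of (1) with*

$$k\le8\beta R^2\,(f(x^0)-f^*)\,\epsilon^{-2}.$$

*Proof* Write $x=x^k$, $g=\nabla f(x)$ and $h=x^{k+1}-x$. The projection acts coordinatewise, so $g_ih_i\le0$ and

$$|h_i|=\min\{|g_i|/\beta,\ c_i\},\qquad c_i=\begin{cases}x_i/2&\text{if }g_i>0,\\ b_i-x_i&\text{otherwise.}\end{cases}$$

A nonnegative concave function on $[0,\infty)$ is nondecreasing. Hence $t\mapsto\varphi(t^p)$ is concave and lies below its tangents. Together with Assumption 2.1 and $\beta|h_i|\le|g_i|$, this gives

$$f(x^{k+1})-f(x)\le\langle g,h\rangle+\frac\beta2\|h\|^2\le-\frac12\sum_{i=1}^n|g_i||h_i|.\tag{3}$$

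Thus $f(x^k)$ is nonincreasing, and $\|x^k\|_\infty\le R$ for all $k$.

Suppose that $x$ violates Definition 1 in coordinate $i$. If (i) fails, then $|g_i|>\epsilon/x_i\ge\epsilon/R$ and $c_i\ge\epsilon x_i/2$, so

$$|g_i||h_i|\ge\min\{\epsilon^2/(\beta R^2),\ \epsilon^2/2\}.$$

If (ii) fails, then $g_i>\epsilon$ and $c_i=x_i/2\ge b_i/4\ge1/(4\beta)$, so

$$|g_i||h_i|\ge\min\{\epsilon^2/\beta,\ \epsilon/(4\beta)\}.$$

In either case, (3) shows that $f$ decreases by at least $\epsilon^2/(8\beta R^2)$. The total decrease is at most $f(x^0)-f^*$, which proves the bound. ∎

## 3 Second Order Interior Point Algorithm

We now consider (2), where $\Omega=\{x:x\ge0\}$, under Assumption 1.1 and the following one.

**Assumption 3.1:** $H$ is twice continuously differentiable, and $\|\nabla^2H(x)-\nabla^2H(y)\|\le\gamma\|x-y\|$ for all $x,y\in\Omega$.

Integration along a segment gives the standard consequence

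$$\|\nabla H(y)-\nabla H(x)-\nabla^2H(x)(y-x)\|\le\frac\gamma2\|y-x\|^2,\qquad x,y\in\Omega.\tag{4}$$

### 3.1 Second Order Necessary Condition for (2)

**Definition 2** A point $x>0$ is an $\epsilon$ scaled second order stationary point of (2) if

$$\|X\nabla f(x)\|_\infty\le\epsilon\qquad\text{and}\qquad X\nabla^2f(x)X\succeq-\sqrt\epsilon\,I_n.$$

### 3.2 Second Order Interior Point Algorithm

For $x>0$, the scaled quadratic model is

$$q_x(d)=\langle X\nabla f(x),d\rangle+\frac12\langle X\nabla^2f(x)Xd,d\rangle.\tag{5}$$

Define

$$L(s)=\gamma s^3+\frac\lambda2s^p,\qquad\vartheta=\frac12\min\Big\{\frac1{L(R)},1\Big\},\qquad r=\vartheta\sqrt\epsilon.\tag{6}$$

The radius $r$ is exactly that of [1]. It satisfies

$$r\le\frac{\sqrt\epsilon}2\le\frac12,\qquad L(R)\,r\le\frac{\sqrt\epsilon}2.\tag{7}$$

> **Second Order Interior Point Algorithm** [1]
>
> For $k\ge0$, let $d_k$ be any global minimizer of $q_{x^k}$ on $\{d:\|d\|\le r\}$, and set $x^{k+1}=x^k+X_kd_k$.

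By (7), $\frac12x^k\le x^{k+1}\le\frac32x^k$, so all iterates are positive. We denote the model decrease by

$$\Delta_k=-q_{x^k}(d_k)\ge0.$$

The first lemma obtains both Taylor estimates that we need from one remainder.

**Lemma 1** *Suppose that Assumption 3.1 holds. Let $x>0$, $\|x\|_\infty\le s$, $\|d\|\le\frac12$, $x^+=x+Xd$ and $X^+=\mathrm{diag}(x^+)$. Then*

$$f(x^+)-f(x)\le q_x(d)+\frac16L(s)\|d\|^3,\tag{8}$$

$$\|X^+\nabla f(x^+)\|\le\frac32\|\nabla q_x(d)\|+\frac34L(s)\|d\|^2.\tag{9}$$

*Proof* Split the remainder $E(d)=X\nabla f(x+Xd)-\nabla q_x(d)$ as $u+v$, where

$$u=X\big(\nabla H(x+Xd)-\nabla H(x)-\nabla^2H(x)Xd\big),\qquad v_i=\lambda p\,x_i^p\big((1+d_i)^{p-1}-1+(1-p)d_i\big).$$

By (4), $\|u\|\le\frac12\gamma s^3\|d\|^2$. For $t>-1$, the tangent inequalities $(1+t)^{p-1}\ge1-(1-p)t$ and $(1+t)^p\le1+pt$ give

$$0\le(1+t)\big((1+t)^{p-1}-1+(1-p)t\big)=(1+t)^p-1-pt+(1-p)t^2\le(1-p)t^2.$$

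Since $p(1-p)\le\frac14$, it follows that

$$0\le(1+d_i)v_i\le\frac14\lambda s^pd_i^2.\tag{10}$$

With $D=\mathrm{diag}(d)$, we have $X^+\nabla f(x^+)=(I_n+D)(\nabla q_x(d)+u+v)$. Here $\|I_n+D\|\le\frac32$, and $\|(I_n+D)v\|\le\frac14\lambda s^p\|d\|^2$ by (10). This proves (9).

By (10) again, $v_id_i\le0$ if $d_i\le0$, and $v_id_i\le\frac14\lambda s^pd_i^3$ if $d_i>0$. Hence $\langle E(d),d\rangle\le\frac12L(s)\|d\|^3$. Applying this to $\tau d$ for $0<\tau\le1$, we obtain

$$f(x^+)-f(x)-q_x(d)=\int_0^1\langle E(\tau d),d\rangle\,d\tau\le\frac12L(s)\|d\|^3\int_0^1\tau^2\,d\tau,$$

which is (8). ∎

The second lemma is all that we use about the subproblem.

**Lemma 2** *Let $B$ be symmetric, let $d$ be a global minimizer of $q(z)=\langle g,z\rangle+\frac12\langle Bz,z\rangle$ on $\{z:\|z\|\le r\}$, and put $\Delta=-q(d)$. Then*

$$\|\nabla q(d)\|\le\frac{2\Delta}r\qquad\text{and}\qquad B\succeq-\frac{2\Delta}{r^2}I_n.$$

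*Proof* From $q(d)\le q(-d)$ we get $\langle g,d\rangle\le0$. Since the ball is convex, $\langle\nabla q(d),z-d\rangle\ge0$ for all $\|z\|\le r$. Minimizing over $z$ gives $\langle\nabla q(d),d\rangle\le-r\|\nabla q(d)\|$. Therefore

$$-2\Delta=\langle g,d\rangle+\langle\nabla q(d),d\rangle\le-r\|\nabla q(d)\|.$$

Finally, $\langle Bz,z\rangle=q(z)+q(-z)\ge-2\Delta$ whenever $\|z\|=r$. ∎

**Theorem 2** *Suppose that Assumptions 1.1 and 3.1 hold for (2), and let $\epsilon\in(0,1]$. The Second Order Interior Point Algorithm generates an $\epsilon$ scaled second order stationary point $x^N$ of (2) with*

$$N\le1+16\,(f(x^0)-f^*)\,\vartheta^{-2}\epsilon^{-3/2}.$$

*One may take $N=k+1$, where $k$ is the first even index such that*

$$\Delta_k+\Delta_{k+1}\le\frac12\vartheta^2\epsilon^{3/2}.\tag{11}$$

*Proof* Put $\delta=\vartheta^2\epsilon^{3/2}=\sqrt\epsilon\,r^2$. By (7), $L(R)r^3\le\delta/2$.

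Let $k$ be an even index with $f(x^k)\le f(x^0)$. Then $\|x^k\|_\infty\le R$, and hence $\|x^{k+1}\|_\infty\le\frac32R$. Since $L(\frac32R)\le\frac{27}8L(R)$, two applications of (8) give

$$f(x^{k+2})-f(x^k)\le-(\Delta_k+\Delta_{k+1})+\frac16\Big(1+\frac{27}8\Big)\frac\delta2\le-(\Delta_k+\Delta_{k+1})+\frac38\delta.$$

As long as (11) fails, $f$ therefore drops by at least $\delta/8$ from one even iterate to the next. In particular, these iterates stay in the level set. Since $f\ge f^*$, there is a first even $k$ satisfying (11), and

$$f^*\le f(x^k)\le f(x^0)-\frac{k\delta}{16}.$$

This gives the bound on $N=k+1$, and also $\|x^k\|_\infty\le R$.

For this $k$, both $2\Delta_k$ and $2\Delta_{k+1}$ are at most $\sqrt\epsilon\,r^2$. Lemma 2 at step $k$, together with (9) and (7), yields

$$\|X_{k+1}\nabla f(x^{k+1})\|\le\frac32\sqrt\epsilon\,r+\frac34L(R)r^2\le\frac34\epsilon+\frac3{16}\epsilon<\epsilon.$$

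Lemma 2 at step $k+1$ yields

$$X_{k+1}\nabla^2f(x^{k+1})X_{k+1}\succeq-\sqrt\epsilon\,I_n.$$

Thus $x^{k+1}$ satisfies Definition 2. ∎

**Remark 1** Theorems 1 and 2 imply the corresponding theorems of [1], including their explicit constants. That paper normalizes $f^*\ge0$ and allows the alternative outcome of an $\epsilon$ global minimizer, that is, a feasible $x$ with $f(x)-f^*\le\epsilon$. Its iteration bounds are $32f(x^0)R^2\beta\epsilon^{-2}$ and $36f(x^0)\vartheta^{-2}\epsilon^{-3/2}$. The first follows at once from Theorem 1. For the second, either $x^0$ is an $\epsilon$ global minimizer, or $f(x^0)-f^*>\epsilon\ge4\delta$. In the latter case Theorem 2 gives $N\le17f(x^0)\vartheta^{-2}\epsilon^{-3/2}$. Our statements do not need the alternative outcome, and the gradient bound in Theorem 2 holds in the Euclidean norm.

**Remark 2** Lemmas 4 and 5 of [1] use $\|x^{k+1}\|_\infty\le R$ at the final step, where descent has not been established. This bound can fail. Take $n=1$ and

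$$f(x)=\sqrt x-\tfrac12(x-1)+\tfrac18(x-1)^2,\qquad x^0=1.$$

Then $f'(1)=f''(1)=0$ and $f$ is strictly increasing, so $R=1$ is admissible. The model $q_{x^0}$ vanishes identically, so $d_0=r$ is a valid step, and $x^1=1+r>R$. The proof above uses only $\|x^{k+1}\|_\infty\le\frac32R$, which holds automatically.

## 4 Final Remarks

The second order analysis rests on two tangent inequalities for powers of $1+t$, the Taylor estimate (4), and the symmetry and convexity of the ball. The curvature of $f$ at $x^{k+1}$ is read from the subproblem posed at that point, so scaled Hessians at different points are never compared. The test (11) uses only quantities that the algorithm already computes, at the price of solving one more subproblem to certify $x^{k+1}$.

As in [1], the subproblems are solved exactly, and the bounds count iterations rather than arithmetic operations. Theorem 2 covers problem (2) only. We make no second order claim for a general penalty $\varphi$ or for finite upper bounds.
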